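# Coresets of Linear and Quadratic Size for Diversity Maximization under Arbitrary Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity maximization under a matroid constraint asks for $k$ points of a metric space that are independent in a given matroid and as spread out as possible. For datasets of doubling dimension $D$, Ceccarello, Pietracaprina and Pucci built $(1-\epsilon)$-coresets with $O(k^{D+1}\epsilon^{-D})$ points for partition matroids and $O(k^{D+2}\epsilon^{-D})$ points for transversal matroids. We remove the dimension from the exponent of $k$, for every matroid. Our coresets have $k\cdot O(1/\epsilon)^D$ points for the sum, star and bipartition functions, and $k^2\cdot O(1/\epsilon)^D$ points for the cycle and minimum-distance functions. The tree function has the latter bound with an extra factor $\log^D(2/\epsilon)$, for constant $D$. The coresets are composable and can be computed in one pass. We prove lower bounds for composable coresets which match for the sum, star, bipartition and minimum-distance functions, and which show that the exponent $2$ is needed for the tree and cycle functions.

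## 1 Introduction

A summary of a large dataset should contain items that differ from one another, and it often has to respect quotas on topics or groups. *Diversity Maximization under Matroid Constraint* (DMMC) models both requirements. Given a set $S$ of $n$ points in a metric space and a matroid on $S$, one seeks an independent set of size $k$ that maximizes a function of the pairwise distances.

Algorithms for this problem are too slow to run on a massive input, so they are run on a *coreset*, a small subset that still contains a nearly optimal solution. The size of the coreset determines the cost of this final computation, as well as the memory needed in the Streaming and MapReduce settings. This paper studies how small it can be.

### 1.1 Related work

The closest work is by Ceccarello, Pietracaprina and Pucci [8]. They treat the sum, star, bipartition, tree and cycle functions, defined in Section 2.2, by splitting $S$ into $O((k/\epsilon)^D)$ clusters and keeping representatives of each. The resulting size is $O(k(k/\epsilon)^D)$ for partition matroids. It is $O(k^2(k/\epsilon)^D)$ for transversal matroids with a constant number of categories per point. They give no size bound for general matroids, although the first bound extends to them if one keeps a maximal independent set per cluster, as in [19]. Their open problems concern the minimum-distance function, the restriction on categories in the Streaming setting, and the exponential dependence on $D$.

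Composable coresets were introduced by Indyk et al. [16]. Without a matroid constraint, Ceccarello et al. [9] obtain $O(k\epsilon^{-D})$ points for the minimum-distance and cycle functions. For the other four functions they use memory $O(k^2\epsilon^{-D})$ in one pass, or $O(k\epsilon^{-D})$ in two passes. For the minimum-distance function under a partition matroid with $m$ categories, Addanki et al. [2] obtain $O(km(8/\epsilon)^D)$ points by clustering each category separately; see also [17]. Mahabadi and Trajanovski [18] give constant-factor coresets for the sum function under partition matroids in general metrics.

Our main tool descends from work on fault tolerance. Random sampling is used to analyze greedy fault-tolerant spanners in [6], and to implement the greedy test in [5]. Petruschka, Sapir and Tzalik [20] treat failures of whole color classes in graphs, and Huang et al. [15] sample the classes of a partition to obtain kernels for intersection with an arbitrary matroid. What we add is that an entire chain of nested partitions can be protected at the cost of one.

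### 1.2 Our contribution

Each diversity function comes with two parameters $h$ and $\eta$, listed below. Here $K=\lceil 4^D\rceil$ and $\kappa=K\lceil\log_2(4K/\epsilon)\rceil+3$. The last two columns are stated for constant $D$.

| Function | $h$ | $\eta$ | Coreset size | Lower bound (Theorem 4) |
|---|---|---|---|---|
| sum, star, bipartition | $1$ | $\epsilon/200$ | $O(k\epsilon^{-D})$ | $\Omega(k\epsilon^{-D})$ |
| min | $k$ | $\epsilon/4$ | $O(k^2\epsilon^{-D})$ | $\Omega(k^2\epsilon^{-D})$ |
| cycle | $k$ | $\epsilon/4$ | $O(k^2\epsilon^{-D})$ | $k^{2-o(1)}\epsilon^{-D}$ |
| tree | $k$ | $\epsilon/(8\kappa)$ | $O(k^2\epsilon^{-D}\log^D(2/\epsilon))$ | $k^{2-o(1)}\epsilon^{-D}$ |

*Table 1. Parameters and bounds. The last two lower bounds hold for $\epsilon\le 2^{-c\sqrt{\log k}}$, with $c$ an absolute constant.*

**Theorem 1.** *Let $0<\epsilon<1$, take $h,\eta$ from Table 1, and set*
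$$N=16\,hk\,(80/\eta)^D .$$
*For every matroid there is a composable construction of $(1-\epsilon)$-coresets that keeps at most $N$ points of its input. It makes one pass, uses memory $O(N)$, and spends expected time polynomial in $N$ on each point. For the min function, the memory and time bounds hold with $N\log(2\Phi)$ in place of $N$, where $\Phi$ is the ratio between the largest and the smallest distance of distinct points.*

The construction is randomized, but its accuracy, size and memory bounds hold in every execution. It does not need to know $D$, except that the tree function requires an upper bound on $D$ to set $\kappa$. We have not optimized the time per point.

Theorem 1 lowers the exponent of $k$ in [8] from $D+1$ or $D+2$ to $1$ or $2$. It also covers the min function and lifts the restriction on transversal matroids. Even without a matroid constraint, it saves a factor $k$ over the one-pass bounds of [9] for sum, star and bipartition. The lower bounds show that composable constructions cannot avoid an exponential dependence on $D$.

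### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 gives a sufficient condition for being a coreset and proves the sparsification lemma. Section 4 gives the algorithms and proves Theorem 1. Section 5 proves the lower bounds, and Section 6 lists the remaining gaps.

## 2 Preliminaries

### 2.1 Matroids

We assume that $k\ge2$, that all singletons are independent, and that the matroid has rank at least $k$. We declare all sets of more than $k$ points dependent, so the feasible solutions are exactly the *bases*. Distances and independence are available through constant-time oracles.

The *span* of $A$ is $\operatorname{span}(A)=\{x:\operatorname{rank}(A+x)=\operatorname{rank}(A)\}$. For a basis $X$ and a point $t$, let $\operatorname{supp}_X(t)$ be the unique minimal subset of $X$ spanning $t$. Then $X-x+t$ is a basis if and only if $x\in\operatorname{supp}_X(t)$.

**Fact 1.** *Let $X$ and $O$ be bases.*

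1. *If $x\in X\cap\operatorname{span}(A)$, then $X-x+t$ is a basis for some $t\in A$.*
2. *(Brualdi [7]) There is a bijection $\pi:O\to X$ such that $O-o+\pi(o)$ is a basis for every $o\in O$.*
3. *(Edmonds [13]) Given a set $T$ and an integer $a$, one can decide in polynomial time whether $|A|\le a\operatorname{rank}(A)$ for all $A\subseteq T$.*

Part 1 holds because otherwise $X-x$ would span $A$, and hence $x$.

### 2.2 Problem definition

The diversity $\operatorname{div}(X)$ of a basis $X$ is one of the following.

| Function | Value |
|---|---|
| sum | sum of $d(u,v)$ over unordered pairs in $X$ |
| star | $\min_{c\in X}\sum_{u\in X}d(c,u)$ |
| bipartition | minimum weight of a cut of $X$ with sides of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ |
| tree | weight of a minimum spanning tree of $X$ |
| cycle | weight of a shortest closed tour of $X$ |
| min | smallest distance between two points of $X$ |

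For $T\subseteq S$, let $\operatorname{opt}(T)$ be the largest diversity of a basis contained in $T$, or $0$ if there is none. We write $\operatorname{opt}$ for $\operatorname{opt}(S)$, with the function as a subscript when needed.

The set $T$ is a *$(1-\epsilon)$-coreset* if $\operatorname{opt}(T)\ge(1-\epsilon)\operatorname{opt}$. A construction is *composable* if, for every partition of $S$, applying it separately to the parts and taking the union of the outputs gives such a coreset.

### 2.3 Doubling dimension

The doubling dimension of $S$ is the least $D$ such that every ball in $S$ can be covered by at most $2^D$ balls of half its radius. As $S$ is finite and $n\ge2$, we have $D\ge1$. Halving the radius $\lceil\log_2(2R/s)\rceil$ times gives the usual packing bound.

**Fact 2.** *For $0<s\le R$, a ball of radius $R$ contains at most $(4R/s)^D$ points with pairwise distances greater than $s$.*

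We denote the diameter of $S$ by $\Delta$, and write $d(x,Y)=\min_{y\in Y}d(x,y)$.

## 3 Coresets

In [8], every point of a solution has a proxy within a common radius of order $\epsilon\Delta/k$. We ask for less: a point may be spanned by a mixture of points close to it and points far from a prescribed set.

**Definition 1.** Let $T\subseteq P\subseteq S$. We call $T$ an *$(h,\eta,r_0)$-summary* of $P$ if
$$x\in\operatorname{span}\{t\in T:\ d(t,x)\le\eta r\ \text{ or }\ d(t,Y)>r\}\tag{1}$$
for every $x\in P$, every $Y\subseteq S$ with $1\le|Y|\le h$, and every positive $r\ge r_0$.

A union of summaries of several sets is a summary of their union, which will give composability. Errors will be measured against the *width*
$$w_h=\max\Big\{\Delta,\ \min_{Y\subseteq S,\ 1\le|Y|\le h}\ \max_{X\text{ basis}}\ \sum_{x\in X}d(x,Y)\Big\}.$$
We call a minimizing set $Y$ a *witness* for $w_h$.

### 3.1 Relating width to diversity

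The bound on $w_1$ below is a matroid counterpart of the "main cluster" of Cevallos, Eisenbrand and Morell [10]. Its proof uses the exchange inequality familiar from local search [1].

**Lemma 1.** *We have $w_k\le\operatorname{opt}_{\rm cycle}\le2\operatorname{opt}_{\rm tree}$, and*
$$\frac{(k-1)w_1}{8}\le\operatorname{opt}_{\rm sum}\le\min\{(k-1)\operatorname{opt}_{\rm star},\ 3\operatorname{opt}_{\rm bip}\}.$$

*Proof.* For a basis $I$ and $y\in I$, put $\nu_I(y)=d(y,I-y)$. Choose $I$ so that the increasingly sorted list of these values is lexicographically largest. We claim that for every $r\ge0$,
$$\{z\in S:d(z,I)>r\}\subseteq\operatorname{span}\{y\in I:\nu_I(y)>r\}.\tag{2}$$

Suppose that $z$ violates (2). Then $I'=I-y+z$ is a basis for some $y$ with $\nu_I(y)\le r$. We have $\nu_{I'}(z)>r$, and $\nu_{I'}(y')\ge\min\{\nu_I(y'),d(y',z)\}$ for $y'\in I-y$. So for every $s\le r$ the number of values at most $s$ does not increase, and for $s=r$ it decreases. The list of $I'$ is therefore larger, a contradiction.

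By (2), any basis $X$ has at most $|\{y\in I:\nu_I(y)>r\}|$ points farther than $r$ from $I$. Integrating over $r$ gives
$$\sum_{x\in X}d(x,I)\le\sum_{y\in I}\nu_I(y)\le\operatorname{cycle}(I).$$

Next, let $a,b$ be at distance $\Delta$. If $\{a,b\}$ is dependent, any point outside its span forms an independent pair with each of $a$ and $b$. In either case some independent pair has distance at least $\Delta/2$, and a basis containing it has cycle value at least $\Delta$. Thus $w_k\le\operatorname{opt}_{\rm cycle}$. Doubling a spanning tree gives $\operatorname{opt}_{\rm cycle}\le2\operatorname{opt}_{\rm tree}$.

Now let $O$ maximize the sum function, and let $y$ be its best star center. Averaging over centers gives $k\operatorname{star}(O)\le2\operatorname{sum}(O)$. For a basis $X$, take $\pi$ from Fact 1. The triangle inequality and the optimality of $O$ give, for each $o\in O$,
$$(k-1)d(\pi(o),y)\le\sum_{o'\in O-o}\big(d(\pi(o),o')+d(o',y)\big)\le\sum_{o'\in O-o}\big(d(o,o')+d(o',y)\big).$$
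Summing over $o$ yields $(k-1)\sum_{x\in X}d(x,y)\le4\operatorname{opt}_{\rm sum}$. Every point lies in a basis, so also $(k-1)\Delta\le8\operatorname{opt}_{\rm sum}$. This bounds $w_1$.

Routing every pair through the best center shows that $\operatorname{sum}(X)\le(k-1)\operatorname{star}(X)$. Finally, consider a balanced cut $(A,B)$ of weight $W$. Routing each pair of $A$ through each point of $B$ gives $|B|\operatorname{sum}(A)\le(|A|-1)W$, so $\operatorname{sum}(A)\le W$. The same holds for $B$, and hence $\operatorname{sum}(A\cup B)\le3W$. ∎

### 3.2 Summaries are coresets

The next lemma eliminates the far points from (1), at the price of a number of exceptions equal to their rank. It uses the shortest-cycle argument of matroid intersection.

**Lemma 2.** *Let $X$ be a basis, $E\subseteq X$ and $G\subseteq S$. Suppose that each $x\in E$ has a set $A_x$ with $x\in\operatorname{span}(A_x\cup G)$. Then all but at most $\operatorname{rank}(G)$ points $x\in E$ can be replaced, each by a point of its own set $A_x$, so that the result is a basis.*

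*Proof.* It suffices to replace a nonempty subset of $E$ whenever $|E|>\operatorname{rank}(G)$. One can then repeat with the new basis and the unreplaced points.

Form a digraph on $E$, with loops allowed, that has an arc $x\to y$ if $y\in\operatorname{supp}_X(t)$ for some $t\in A_x$. Each $x\in E$ is spanned by $G$, $X\setminus E$ and the out-neighbors of $x$. If the digraph were acyclic, induction from the sinks would show that $G\cup(X\setminus E)$ spans $X$. This is impossible when $|E|>\operatorname{rank}(G)$.

Take a shortest cycle $x_1\to\dots\to x_q\to x_{q+1}=x_1$, and let $t_i\in A_{x_i}$ give its $i$-th arc. Put $X_0=X\setminus\{x_1,\dots,x_q\}$. Since the cycle is shortest, $x_{i+1}$ is its only vertex in $\operatorname{supp}_X(t_i)$. Hence $x_{i+1}\in\operatorname{span}(X_0+t_i)$. The set $X_0\cup\{t_1,\dots,t_q\}$ therefore spans $X$. It has at most $k$ points, so it is a basis. ∎

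**Lemma 3.** *Let $T$ be an $(h,\eta,w_h/k)$-summary of $S$. For every basis $X$ there are a basis $X'\subseteq T$ and a bijection $p:X\to X'$ with*
$$\sum_{x\in X}d(x,p(x))\le2\eta w_h .$$

*Proof.* Let $Y$ be a witness for $w_h$. Build a basis $z_1,\dots,z_k$ greedily, scanning $S$ in nonincreasing order of distance from $Y$. Set $r_i=\max\{d(z_i,Y),w_h/k\}$. Then $r_1\ge\dots\ge r_k$ and $\sum_i r_i\le2w_h$. Every point farther than $r_i$ from $Y$ is spanned by $G_i=\{z_1,\dots,z_{i-1}\}$.

For $i=k,k-1,\dots,1$, apply Lemma 2 to the current basis. Take $E$ to be the set of unreplaced points of $X$, take $G=G_i$, and take $A_x=\{t\in T:d(t,x)\le\eta r_i\}$. The hypothesis of the lemma follows from (1).

After stage $i$, at most $i-1$ points are unreplaced, and all others have moved by at most $\eta r_i$. So every point is eventually replaced, and the $i$-th largest displacement is at most $\eta r_i$. ∎

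For the tree function we also need a degree bound. Similar rewiring is used for bounded-degree spanners [11].

**Lemma 4.** *Every $X\subseteq S$ has a spanning tree of maximum degree at most $\kappa$ and weight at most $(1+\epsilon/2)\operatorname{tree}(X)$.*

*Proof.* Root a minimum spanning tree. Let $u_1,u_2,\dots$ be the children of a vertex $v$, at distances $a_1\ge a_2\ge\cdots$ from it. Minimality gives $d(u_i,u_j)\ge\max\{a_i,a_j\}$. The ball of radius $a_i$ around $v$ is covered by $K$ balls of radius $a_i/4$, so it cannot contain $K+1$ points that are pairwise more than $a_i/2$ apart. Thus $a_{i+K}\le a_i/2$.

Let $q=\lceil\log_2(4K/\epsilon)\rceil$ and $m=Kq+1$. For each $i>m$, replace the edge $vu_i$ by $u_{i-1}u_i$. The weight grows by at most
$$\sum_{i\ge m}a_i\le2K\,2^{-q}a_1\le\epsilon a_1/2.$$
Doing this for the original children of every vertex gives a spanning tree of the required weight. Each vertex now has at most one parent, at most $m$ of its original children, and at most one new child. Its degree is at most $m+2=\kappa$. ∎

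**Theorem 2.** *Take $h,\eta$ from Table 1. Let $r_0=0$ for the min function and $r_0=w_h/k$ otherwise. Every $(h,\eta,r_0)$-summary $T$ of $S$ is a $(1-\epsilon)$-coreset.*

*Proof.* Let $X$ be an optimal basis.

*Sum, bipartition, cycle and tree.* Take $X'$ and $p$ from Lemma 3. Pulling a graph of maximum degree $\delta$ back from $X'$ to $X$ increases its weight by at most $2\delta\eta w_h$. Apply this to the graph that defines $\operatorname{div}(X')$, with $\delta=k-1$ for sum and bipartition and $\delta=2$ for cycle. By Lemma 1, $\operatorname{opt}-\operatorname{div}(X')$ is at most $16\eta\operatorname{opt}$, $48\eta\operatorname{opt}$ and $4\eta\operatorname{opt}$, respectively. Each of these is at most $\epsilon\operatorname{opt}$.

For the tree function, pull back the tree given by Lemma 4. This yields
$$\operatorname{opt}\le(1+\epsilon/2)\operatorname{div}(X')+4\kappa\eta\operatorname{opt}.$$
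Since $4\kappa\eta=\epsilon/2$, we get $\operatorname{div}(X')\ge(1-\epsilon)\operatorname{opt}$.

*Min.* Let $r=\operatorname{opt}$. Replace the points $x\in X$ one at a time, using Fact 1 and (1) with $Y$ equal to the other points of the current basis. Each replacement is either within $\eta r$ of $x$ or farther than $r$ from $Y$. By induction, a pair of current points of which $i\in\{0,1,2\}$ are replacements has distance at least $(1-i\eta)r$. The final basis has diversity at least $(1-2\eta)r$.

*Star.* Let $\{y\}$ be a witness for $w=w_1$, and put $\mu=w/k$ and $r_x=d(x,y)+6\mu$. Then $\sum_{x\in X}r_x\le7w$. Replacing one point at a time gives a basis $X'=p(X)\subseteq T$ in which each $x$ is either *near*, with $d(x,p(x))\le\eta r_x$, or *far*, with $d(p(x),y)>r_x$.

The distances from the points of $X'$ to $y$ sum to at most $w$. Using the point of $X'$ closest to $y$ as a center shows that $\operatorname{star}(X')\le2w$. So the best center $c'=p(c)$ of $X'$ satisfies $k\,d(c',y)\le\operatorname{star}(X')+w\le 3w$, that is, $d(c',y)\le3\mu$. In particular, $c$ is near. Thus $d(c,c')\le\eta(d(c,c')+9\mu)$, which gives $d(c,c')\le18\eta\mu$.

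For a far point $x$ we have $d(p(x),c')\ge d(x,y)+3\mu\ge d(x,c')$. For a near point we have $d(p(x),c')\ge d(x,c')-\eta r_x$. Therefore
$$\operatorname{opt}\le\sum_{x\in X}d(x,c')+k\,d(c,c')\le\operatorname{star}(X')+25\eta w .$$
By Lemma 1, $25\eta w\le200\eta\operatorname{opt}=\epsilon\operatorname{opt}$. ∎

### 3.3 Sparsifying a hierarchy of clusters

Let $\mathcal C$ be a partition of $P$ into clusters. We call $T\subseteq P$ *$f$-tolerant* for $\mathcal C$ if $P\setminus F\subseteq\operatorname{span}(T\setminus F)$ whenever $F$ is a union of at most $f$ clusters. The size bound in the next lemma does not depend on the number of partitions.

**Lemma 5.** *Let $f\ge1$ be an integer, and let $\mathcal C_1,\mathcal C_2,\dots$ be distinct partitions of $P$, each refining the previous one. In expected time polynomial in $|P|$ and $f$, one can find a set $T\subseteq P$ that is $f$-tolerant for every $\mathcal C_i$ and satisfies*
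$$|A|\le16f\operatorname{rank}(A)\qquad\text{for all }A\subseteq T.\tag{3}$$

*Proof.* There are at most $|P|$ partitions. Set $m=4(f+1)$ and start with $T=\emptyset$. Go through the partitions from coarsest to finest, and for each of them test every $x\in P\setminus T$ as follows.

Let $C$ be the cluster of $x$. A *trial* colors the other clusters independently and uniformly with $m$ colors. A color is *good* if $x$ is spanned by the points of $T$ lying in $C$ or in a cluster of that color. The trial succeeds if at least $f+1$ colors are good. Perform $\lceil\log_{3/2}(2|P|^2)\rceil$ trials, and insert $x$ into $T$ if none succeeds.

At the end, check (3) using Fact 1, and restart if it fails.

*Tolerance.* Let $F$ be a union of at most $f$ clusters of $\mathcal C_i$, and let $x\in P\setminus(F\cup T)$. Some trial for $x$ and $\mathcal C_i$ succeeded. One of its good colors occurs on no cluster of $F$, so $x\in\operatorname{span}(T\setminus F)$.

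*Running time.* We show that a run satisfies (3) with probability at least $1/2$. At a given test, let $q$ be the probability that a fixed color is not good. If $q\le1/2$, then by Markov's inequality a trial fails with probability at most $2/3$. There are at most $|P|^2$ tests. So with probability at least $1/2$, every insertion happens at a test with $q>1/2$.

Fix such a run and a subset $A$ of its final set. At any moment of the run, define
$$\Psi=\mathbb E\big[\operatorname{rank}(A\cap T\cap R)\big].$$
Here $T$ is the current set, and $R$ is a random union of clusters of the current partition, each included independently with probability $\theta=1/m$. Initially $\Psi=0$, and always $\Psi\le\operatorname{rank}(A)$.

When $x\in A$ is inserted, the rank grows whenever the cluster of $x$ is sampled and the previous set $T\cap R$ does not span $x$. Hence $\Psi$ grows by at least $\theta q>1/(2m)$. Other insertions leave $\Psi$ unchanged.

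Passing to the next partition is a sequence of splits $C=C'\cup C''$. For one split, condition on the union $R_0$ of the other sampled clusters, and put $g(Z)=\operatorname{rank}(A\cap T\cap(R_0\cup Z))$. The conditional expectation changes by
$$\theta(1-\theta)\big(g(C')+g(C'')-g(C)-g(\emptyset)\big),$$
which is nonnegative because rank is submodular. So refinement never decreases $\Psi$.

It follows that $|A|\le2m\operatorname{rank}(A)\le16f\operatorname{rank}(A)$. ∎

## 4 DMMC algorithms

### 4.1 Sequential and Streaming coreset construction

The algorithm reads a set $P\subseteq S$, starting with a point $x_1$. It obtains its clusters from a cover tree [4] and discards fine levels as the stream advances, in the spirit of [12]. We measure memory by the number of stored points and tree nodes.

The tree has a level for every integer $\ell\ge\ell_0$, where initially $\ell_0=-\infty$. Each node $v$ has a center $c(v)\in P$, and two invariants hold:

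- A node at level $\ell$ has a parent at level $\ell+1$, and their centers are within distance $2^{\ell+1}$.
- Distinct nodes at level $\ell$ have centers more than $2^\ell$ apart.

The *spine* consists of one node centered at $x_1$ on every level. All nodes with the same center form a path, which is stored as a single record.

To insert a point $x$, find the lowest level $j\ge\ell_0$ containing a node $v$ with $d(x,c(v))\le2^j$. Below $v$, attach a path of new nodes centered at $x$, one on each level lower than $j$. Both invariants are preserved.

Let $v_\ell(x)$ be the level-$\ell$ node on this new path if $\ell<j$, and the level-$\ell$ ancestor of $v$ (possibly $v$ itself) otherwise. For $x_1$, use the spine. These assignments never change, and summing a geometric series gives
$$d\big(x,c(v_\ell(x))\big)<2^{\ell+1}.\tag{4}$$
Grouping points by $v_\ell$ gives nested partitions.

Put $R_\ell=2^\ell/\eta$. Let $b$ be the maximum, over all levels $\ell$ and level-$\ell$ nodes $v$, of the number of level-$\ell$ nodes centered within $20R_\ell$ of $c(v)$. By Fact 2, $1\le b\le(80/\eta)^D$. Set $f=hb$. By the triangle inequality, for every $Y\subseteq S$ with $1\le|Y|\le h$,
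$$\text{at most $f$ nodes of level $\ell$ are centered within $10R_\ell$ of $Y$.}\tag{5}$$

**Algorithm.** Start with the spine, $T=\{x_1\}$ and $L=0$. For each further point $x$:

1. Set $L\leftarrow\max\{L,d(x_1,x)\}$.
2. Insert $x$ into the tree and compute $f$.
3. Apply Lemma 5 to $T+x$ with the partitions given by the levels, and let $T$ be the result.
4. Delete every node off the spine that is not of the form $v_\ell(t)$ with $t\in T$.
5. Let $n_\ell$ be the number of level-$\ell$ nodes off the spine, and set
$$L\leftarrow\max\Big\{L,\ \max_\ell\frac{(n_\ell-f)R_\ell}{16f}\Big\}.$$

Whenever $L$ grows, reset $\ell_0$ to the largest integer with $4R_{\ell_0}\le L/k$ and delete the lower levels. For the min function, omit steps 1 and 5, so that $L$ stays $0$. At the end, output $T$.

**Theorem 3.** *The output is an $(h,\eta,L/k)$-summary of $P$ with at most $N$ points, and $L\le w_h$. The algorithm meets the memory and time bounds of Theorem 1.*

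*Proof.* By (3), $|T|\le16fk\le N$.

*Summary property.* Fix $x\in P$, a set $Y$ as in Definition 1, and a positive $r\ge L/k$, where $L$ has its final value. Choose $\ell$ with $4R_\ell\le r<8R_\ell$. This level is never deleted. Define
$$Z=\{z\in P:\ v_\ell(z)=v_\ell(x)\ \text{ or }\ d(c(v_\ell(z)),Y)>10R_\ell\}.$$
By (5), at every execution of step 3 the input points outside $Z$ form a union of at most $f$ clusters of level $\ell$. By tolerance, that step preserves the span of the points in $Z$. Induction along the stream gives $Z\subseteq\operatorname{span}(T\cap Z)$.

By (4), every point of $Z$ is within $2^{\ell+2}\le\eta r$ of $x$, or farther than $10R_\ell-2^{\ell+1}>r$ from $Y$. Since $x\in Z$, condition (1) follows.

*Bound on $L$.* The values used in step 1 are at most $\Delta\le w_h$. For step 5, let $Y$ be a witness for $w_h$ and put $A=\{t\in T:d(t,Y)>R_\ell\}$. By (4) and (5), the points of $T\setminus A$ account for at most $f$ nodes of level $\ell$. Hence $|A|\ge n_\ell-f$. Extending a maximal independent subset of $A$ to a basis and using (3), we get
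$$w_h\ge R_\ell\operatorname{rank}(A)\ge\frac{(n_\ell-f)R_\ell}{16f}.$$

*Memory.* After step 5 we have $n_\ell\le f+16fL/R_\ell$ and $R_{\ell_0}>L/(8k)$. So the levels with $R_\ell\le L$ contain at most
$$\sum_{\ell\ge\ell_0}17fL/R_\ell\le272fk$$
nodes off the spine.

All centers are within $L$ of $x_1$. Hence $n_\ell=0$ if $2^\ell\ge L$, and $n_\ell\le(4L/2^\ell)^D$ otherwise. The levels with $R_\ell>L$ therefore contain at most $2(4/\eta)^D$ nodes off the spine. An insertion temporarily adds $O(\log(k/\eta))$ nodes, so the total is $O(N)$.

For the min function, levels with $2^\ell\ge\Delta$ contain only the spine. On levels where $2^{\ell+1}$ is below the smallest distance, (4) shows that $v_\ell(t)$ is centered at $t$. Each of the remaining $O(\log(2\Phi))$ levels has $O(N)$ nodes, so there are $O(N\log(2\Phi))$ records.

*Time.* The set of centers and the partition change only at levels where a stored path begins or ends. Between two such levels, the count defining $b$ is nondecreasing in $\ell$. Every step thus takes expected time polynomial in $k$ and the number of stored points and records. ∎

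*Proof of Theorem 1.* Run the algorithm on each part of an arbitrary partition of $S$. By Theorem 3, each output is an $(h,\eta,r_0)$-summary of its part, with $r_0$ as in Theorem 2. Their union is such a summary of $S$, and hence a $(1-\epsilon)$-coreset. ∎

### 4.2 MapReduce coreset construction

Split $S$ evenly among $\lceil\sqrt{n/(hk)}\rceil$ reducers and run the algorithm on each part. A reducer stores at most one tree record per input point, also for the min function. One round produces a $(1-\epsilon)$-coreset, and a second round collects it on one reducer. The local memory is
$$O\big(\sqrt{nhk}\,(80/\eta)^D\big).$$
For sum, star and bipartition with constant $D$, this is $O(\sqrt{nk}\,\epsilon^{-D})$, a factor $k^D$ below the bound of [8] for partition matroids.

### 4.3 Final algorithms

Running an $\alpha$-approximation algorithm on the coreset gives an $\alpha(1-\epsilon)$-approximation for $S$. Exhaustive search on at most $N$ points examines at most $(eN/k)^k$ candidate solutions. For sum, star and bipartition this is $O(1/\epsilon)^{Dk}$, which is singly exponential in $k$ for fixed $\epsilon$ and $D$.

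## 5 Lower bounds

The lower bounds already hold for partition matroids.

**Theorem 4.** *Let $D\ge1$ be an integer, and let $k\ge12$ be divisible by $4$. Define $B$ as follows, where $c$ is a suitable absolute constant.*

1. *For sum, star and bipartition, let $\epsilon<1/32$ and $B=(k/4)(64\epsilon)^{-D}$.*
2. *For min, let $\epsilon<1/32$ and $B=(k^2/4)(64\epsilon)^{-D}$.*
3. *For tree and cycle, let $\epsilon\le2^{-c\sqrt{\log k}}$ and $B=k^2\epsilon^{-D}2^{-cD\sqrt{\log k}}$.*

*In each case there are a metric space with a partition matroid and a subset $P$ with the following property. For every $T\subseteq P$ with $|T|<B$, there is a set $Q$ disjoint from $P$ such that $P\cup Q$ has rank $k$ and doubling dimension at most $D$, and*
$$\operatorname{opt}(T\cup Q)<(1-\epsilon)\operatorname{opt}(P\cup Q).$$

Thus every composable construction must keep at least $B$ points of $P$. So must every one-pass algorithm that always returns a $(1-\epsilon)$-approximation and can output only points it has stored.

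*Proof.* All three parts use the same kind of space. For $\sigma=2^{-j}$ with $j\ge0$, let $\Omega$ be the set of words of length $j$ over $2^D$ letters, so that $|\Omega|=\sigma^{-D}$. For distinct words with longest common prefix of length $i$, put $u(\omega,\omega')=2^{-i}$. This is an ultrametric with nonzero values in $[\sigma,1]$.

A point is a triple $(i,\pm,\omega)$ consisting of a *site* $i\in\mathbb N$, a sign and a word. Within a site, the distance is $u(\omega,\omega')$ for equal signs and $4-u(\omega,\omega')$ for opposite signs. Between different sites it is $4\cdot2^t$, where $t\ge1$ is the highest binary position in which the site numbers differ. The triangle inequality within a site follows from that for $u$ and from $u\le1$. Across sites it holds because the site distances are ultrametric and each site has diameter at most $4$.

Every ball of radius $r$ splits into at most $2^D$ sets of diameter at most $r/2$. For $r<2$, split by the first letter on which its words disagree. For $2\le r<8$, split by sign. For $r\ge8$, split by the highest bit on which its sites disagree. Hence every subset has doubling dimension at most $D$.

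We will use coincident copies of points. These can be separated by appending to all words a long common string followed by distinct suffixes. Distances change by arbitrarily little, so the finitely many strict inequalities below are preserved.

**Part 1.** Let $m=k/2$, which is even, and choose $\sigma\in(32\epsilon,64\epsilon]$. Use one site and two categories of capacity $m$, given by the signs. The set $P$ contains $m$ copies of $(1,+,\omega)$ for every $\omega$.

Some word $\omega^*$ has fewer than $m/2$ copies in $T$. Let $Q$ consist of $m$ copies of $(1,-,\omega^*)$. The basis using only the word $\omega^*$ has sum value $4m^2$, star value $4m$ and bipartition value $2m^2$.

Consider a basis $X\subseteq T\cup Q$. Let $u_1\ge\dots\ge u_m$ be the $u$-distances from the words of its positive points to $\omega^*$. Then $u_{m/2+1}\ge\sigma$, so $U=\sum_i(i-1)u_i\ge\sigma m^2/8$. As $u$ is an ultrametric, the distances among the positive points sum to at most $\sum_i(m-i)u_i$. Therefore
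$$\operatorname{sum}(X)\le4m^2-m\sum_iu_i+\sum_i(m-i)u_i\le4m^2-U.$$
A center in $Q$ gives $\operatorname{star}(X)\le4m-\sigma m/2$. Splitting the points of each sign into equal halves at random gives
$$\operatorname{bip}(X)\le2m^2-\frac m2\sum_iu_i+\frac{m}{2(m-1)}\sum_i(m-i)u_i\le2m^2-\frac U2 .$$
Each relative loss is at least $\sigma/32>\epsilon$.

**Part 2.** Keep the same $m$ and $\sigma$. Use $2m$ categories of capacity one, and call the first $m$ of them *colors*. For every color $a$, site $i\in[m]$ and word $\omega$, the set $P$ contains a point $(i,+,\omega)$ of color $a$. Since $|P|\ge B$, the set $T$ misses some such point $x=(i,+,\omega)$, say of color $a$.

The set $Q$ contains a point of color $a'$ at site $m+a'$ for each color $a'\ne a$. It also contains $(i,-,\omega)$ and the points $(i',+,\omega)$ for $i'\in[m]\setminus\{i\}$. These last $m$ points each have their own category, so they belong to every basis.

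The basis $Q+x$ has minimum distance $4$. Every point of color $a$ in $T$ is within $4-\sigma$ of one of the $m$ forced points. Thus $\operatorname{opt}(T\cup Q)\le4-\sigma<4(1-\epsilon)$.

**Part 3.** We use the graphs of Ruzsa and Szemerédi [21], as is done for matching sparsifiers in [14]. Let $m=k/4$. By Behrend's theorem [3], there is a set $J\subseteq[\lfloor m/3\rfloor]$ of size $s\ge m2^{-O(\sqrt{\log m})}$ with no three-term arithmetic progression. Form a bipartite graph between colors $[m]$ and sites $[m]$ as the union of the matchings
$$M_t=\{(t+\beta,\ t+2\beta):\beta\in J\},\qquad 1\le t\le\lfloor m/3\rfloor .$$
An edge determines $t$ and $\beta$, so these matchings are disjoint. Each is induced: an edge $(t+\beta,t+2\beta')$ requires $2\beta'-\beta\in J$, and hence $\beta=\beta'$.

For each edge $(a,i)$ and word $\omega$, put a point $(i,+,\omega)$ of color $a$ in $P$. Every category has capacity one. Suppose that $|T|\le|P|/2$. By averaging, there are $t$ and $\omega^*$ such that $T$ misses at least half of the $s$ points given by $M_t$ and $\omega^*$. Call these $s$ points *intended*, and call a color or site *matched* if it is covered by $M_t$.

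All points of $Q$ have the word $\omega^*$. They are:

- a negative point at every site in $[2m]$;
- a second point at every site in $[m]$, negative if the site is matched and positive otherwise;
- a positive point of color $a$ at site $m+a$, for every unmatched color $a$.

The $3m$ points of the first two kinds each have their own category. A basis consists of these forced points and one point of each color.

Let $\Gamma$ be the tree or cycle value, as appropriate, of a set with one point at each of the $2m$ sites. Visiting the sites in numerical order shows that $\Gamma=O(m\log m)$. The set $Q$ together with the intended points is a basis in which $2m-s$ sites have both signs. Its value is at least
$$V=\Gamma+4(2m-s).$$
For trees this follows from Kruskal's algorithm. For tours, merge coincident points, which leaves an ultrametric with minimum distance $4$. Shortcutting a positive point then saves at least $4$, and shortcutting all of them leaves one point per site.

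Now take any basis in $T\cup Q$. Within each site, form a path through the forced negative points, then the forced positive point if there is one, then the colored points. These paths can be joined into a tree or a tour at additional cost $\Gamma$. The edges between forced points cost $4(m-s)$ in total, and the edge entering a colored point costs at most $4$.

Consider a matched color whose intended point is missing from $T$. If its point lies at an unmatched site, its predecessor on the path is positive, so its edge costs at most $1$. Otherwise, since $M_t$ is induced, it lies at the intended site with a word other than $\omega^*$, and its edge costs at most $4-\sigma$. There are at least $s/2$ such colors, so
$$\operatorname{opt}(T\cup Q)\le V-\sigma s/2.$$

Choose $\sigma$ to be the smallest power of two exceeding $2\epsilon V/s$. Then $\operatorname{opt}(T\cup Q)<(1-\epsilon)V$. Moreover $\sigma\le\epsilon\,2^{O(\sqrt{\log k})}$, which is at most $1$ when $c$ is large enough. Finally,
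$$|P|/2=\lfloor m/3\rfloor\,s\,\sigma^{-D}/2\ge k^2\epsilon^{-D}2^{-O(D\sqrt{\log k})},$$
which is at least $B$ when $c$ is large enough. ∎

## 6 Conclusions

Under an arbitrary matroid constraint, for fixed integer $D$, small $\epsilon$ and $k$ as in Theorem 4, the optimal size of a composable $(1-\epsilon)$-coreset is $\Theta(k\epsilon^{-D})$ for sum, star and bipartition, and $\Theta(k^2\epsilon^{-D})$ for min. For tree and cycle, Theorem 4 rules out every bound of the form $k^{2-\gamma}\epsilon^{-O(1)}$ with constant $\gamma>0$.

Some gaps remain. For tree and cycle with constant $\epsilon$, our lower bound does not apply, and subquadratic coresets may exist. We do not know whether the logarithmic factor for the tree function is necessary, or whether the factor $\log(2\Phi)$ can be removed from the streaming memory for the min function. A deterministic polynomial-time version of Lemma 5 would make all the constructions deterministic.
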